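\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}

\def\tp{\mathrm{T}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\tC{\widetilde{C}}
\def\tD{\widetilde{D}}
\def\te{\widetilde{e}}
\def\hA{\widehat{A}}
\def\hB{\widehat{B}}
\def\cL{\mathcal{L}}
\def\cU{\mathcal{U}}
\def\cR{\mathcal{R}}
\def\cN{\mathcal{N}}
\def\cV{\mathcal{V}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Cost of Frozen Input Channels: Sharp Trial-Length Growth Rates for Iterative Learning Control with One and Two Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In iterative learning control (ILC) of plants with $p$ outputs, the system equivalence transformation (SET) of Meng and Zhang yields bounded signals and robust tracking from one learning gain that acts on $p$ input channels. This paper determines how slowly those bounds can grow with the trial length $N$. The nominal plant is linear and time-invariant, with relative degree zero or one and a full-row-rank coupling matrix. All matrices and signals may carry small nonrepetitive uncertainties, and no feedback acts within a trial. The best exponential growth rate of laws that update only $p$ channels is identified. On a stable second-order plant without zeros, an uncertainty of size $\beta$ can force a steady error of at least $2^{N-1}\beta$, whichever convergent time-varying gain is used. A second gain of rank one is then shown to remove this loss. With periodic gains, a law that reads two error samples and updates $p+1$ channels per time step comes arbitrarily close to the best growth rate of all learning laws. Its bounds can be made independent of $N$ whenever those of any law can. The period cannot be bounded independently of the plant, and the learning speed is not optimized.
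\end{abstract}

\section{Introduction}\label{sec1}

Iterative learning control (ILC) corrects the input of a repeated operation from the errors of earlier trials \cite{bta}. Since trials never repeat exactly, one asks that all signals stay bounded and that the steady error be small when the nonrepetitive uncertainties are small. Meng and Zhang \cite{mz} study these requirements for plants with $m$ inputs and $p\leq m$ outputs. Their updating law has two gain matrices, one of which is set to zero in each of their theorems. By a system equivalence transformation (SET), they show that the remaining gain updates $p$ input channels and freezes the other $m-p$, and they conclude that $p$ channels are all that tracking needs. Their bounds are finite for each trial length $N$, but the dependence on $N$ is left open. How far can a good choice of the gain lower these bounds? Is anything lost by freezing channels, and can the unused gain recover it?

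Earlier work approaches the trial length in two ways. Time-domain analyses such as \cite{mm,ab,mw} fix the interval. The spectral radius test used there is mild, but it allows very large learning transients \cite{lo}. Frequency-domain tests \cite{lo,ng,su} apply to arbitrarily long trials, but they concern time-invariant learning filters, which must compensate the phase of the plant. A gain that decays exponentially along the trial gives monotonic convergence without such compensation \cite{mcb}. The gain at the last sample is then exponentially small in $N$.

For nonsquare plants there is a further issue. A learning gain squares the plant down, and squaring down can create zeros. Dynamic compensators can avoid unstable ones \cite{ss}, which has been used for exact causal inversion \cite{zlo}. Such an inverse can serve as a learning filter, but in general it uses a long error history and all $m$ channels. These results do not tell us what one or two time-varying gain matrices can achieve.

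This paper answers that question for time-invariant nominal plants under either relative degree condition of \cite{mz}. Say that a law has growth rate $\theta$ if its signals are $O(\theta^{N})$ and its steady error is $O(\beta\theta^{N})$ for all small uncertainty levels $\beta$. Let $A$ be the state matrix and $\zeta$ the largest modulus of a plant zero. Let $\sigma\geq\zeta$ be the least growth rate of the zero dynamics left by a time-varying SET. We prove the following.
\begin{enumerate}
\item Among all laws that update $p$ channels, nonlinear ones included, the infimum of the growth rates is $\max\{1,\rho(A),\sigma\}$. One periodic gain approaches it.
\item Among all laws without feedback inside a trial, the infimum is $\max\{1,\rho(A),\zeta\}$. The law of \cite{mz} approaches it when both gains are used. The second gain can have rank at most one, so $p+1$ channels suffice for every $m$.
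\item The ratio of the two infima is unbounded, already for two states, two inputs and one output.
\item No bound on the period of the gains works for all plants. In particular, constant gains do not suffice.
\end{enumerate}

Several ingredients are borrowed. The obstruction from unstable poles and zeros is standard. Geometrically separated gains go back to Fisher and Fuller \cite{ff} and appear in ILC in \cite{mcb}. The determinant obstruction in Example 1 is familiar from time-varying static output feedback \cite{aw,arw}. Spreading a measurement and a correction over a period is in the spirit of generalized hold functions \cite{ka}. To our knowledge, the exact rates of the one-gain and two-gain laws are new, as are the two constructions behind them. The first restarts a geometric gain periodically and obtains estimates independent of $N$. The second uses a rank-one gain as a scalar memory.

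Section \ref{sec2} states the problem. Section \ref{sec3} gives the lower bounds and settles the case of one gain, and Section \ref{sec4} treats two gains. Examples and conclusions follow in Sections \ref{sec5} and \ref{sec6}.

{\it Notations:} $\Z_{N}=\{0,\dots,N\}$ and $\Z_{+}=\{0,1,\dots\}$. Vectors carry the Euclidean norm, a finite sequence $f$ has norm $\|f\|=\max_{k}\|f(k)\|$, and matrices carry the induced norms. The spectral radius is $\rho(\cdot)$, and $\xi^{*}$ is the conjugate transpose of $\xi$. A matrix $H$ acting on sequences has blocks $H(k,i)$, and $H_{N}$ is its section with $k,i\in\Z_{N}$. A unit triangular matrix is block triangular with identity diagonal blocks.

\section{Problem Formulation}\label{sec2}

As in \cite{mz}, trial $l\in\Z_{+}$ is described by
\begin{equation}\label{plant}
\left\{\begin{aligned}
x_{l}(k+1)&=A_{l}(k)x_{l}(k)+B_{l}(k)u_{l}(k)+w_{l}(k)\\
y_{l}(k)&=C_{l}(k)x_{l}(k)+D_{l}(k)u_{l}(k)+v_{l}(k)
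\end{aligned}\right.
\end{equation}
with $x_{l}(k)\in\R^{n}$, $u_{l}(k)\in\R^{m}$ and $y_{l}(k)\in\R^{p}$. The error with respect to a reference $r_{l}$ is $e_{l}=r_{l}-y_{l}$. Two assumptions are in force throughout.

\begin{enumerate}
\item[(A1)] {\it Uncertainty Level}: The quantities $A_{l}(k)$, $B_{l}(k)$, $C_{l}(k)$, $D_{l}(k)$, $w_{l}(k)$, $v_{l}(k)$, $r_{l}(k)$ and $x_{l}(0)$ differ in norm by at most $\beta$ from nominal values $A$, $B$, $C$, $D$, $w(k)$, $v(k)$, $r(k)$ and $\bar{x}$. The differences depend arbitrarily on $l$ and $k$.
\item[(A2)] {\it Relative Degree}: Either $D$ has full row rank, in which case $d=0$ and $(\tC,\tD)=(C,D)$; or $D=0$ and $CB$ has full row rank, in which case $d=1$ and $(\tC,\tD)=(CA,CB)$.
\end{enumerate}

To handle both cases together, let a trial run over $\Z_{N+d}$, where $N\geq2$. The inputs to be learnt are $u_{l}(k)$, $k\in\Z_{N}$, and $u_{l}(N+1)=0$. The errors to be reduced are
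\[
\te_{l}(k)=e_{l}(k+d),\quad k\in\Z_{N}.
\]
The nominal map from these inputs to the corresponding outputs is $G_{N}$, where $G$ is block lower triangular with
\[
G(k,k)=\tD,\qquad G(k,i)=\tC A^{k-i-1}B,\quad k>i.
\]

A {\it task} is a choice of $\bar{x}$, $w$, $v$, $r$ and the first input $u_{0}$, each of norm at most one. A {\it learning law} is any deterministic rule that fixes $u_{l+1}$ before trial $l+1$ starts. It may use $N$, the nominal plant, the task and all signals of earlier trials.

{\it Tracking objective:} A learning law, given for every $N$, has {\it growth rate} $\theta\geq1$ if there are $c,\beta_{0}>0$, independent of $N$, such that
\begin{equation}\label{obj}
\sup_{l\geq0}\big(\|x_{l}\|+\|u_{l}\|\big)\leq c\theta^{N},\quad
\limsup_{l\to\infty}\|\te_{l}\|\leq c\beta\theta^{N}
\end{equation}
for every $N$, every task and all uncertainties with $0\leq\beta\leq\beta_{0}$. These are the two conclusions of \cite[Theorems 2 and 4]{mz}, with the dependence on $N$ and $\beta$ made explicit. We seek the smallest $\theta$.

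The updating law of \cite{mz} is
\begin{equation}\label{law}
u_{l+1}(k)=u_{l}(k)+\Xi(k)e_{l}(k)+\Gamma(k)e_{l}(k+1)
\end{equation}
where we read errors outside the tracked window as zero. Put $k'=k+1$ and $(\Theta,\Psi)=(\Xi,\Gamma)$ if $d=0$, and put $k'=k-1$ and $(\Theta,\Psi)=(\Gamma,\Xi)$ if $d=1$. Then (\ref{law}) becomes
\[
u_{l+1}(k)=u_{l}(k)+\Theta(k)\te_{l}(k)+\Psi(k)\te_{l}(k').
\]
The laws analyzed in \cite{mz} have $\Psi\equiv0$. We call them {\it one-gain laws}.

A law {\it updates at most $q$ channels} if there are subspaces $\cV(k)\subseteq\R^{m}$ of dimension at most $q$ that always contain $u_{l+1}(k)-u_{l}(k)$. They may depend on $k$ and $N$, but not on $l$, the task or the uncertainties. A one-gain law updates at most $p$ channels, which is the splitting exhibited by the SET \cite[Theorems 1 and 3]{mz}.

Two numbers will determine the answer. Call $z\in\mathbb{C}$ a {\it zero} if
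\begin{equation}\label{zero}
\xi^{*}A=z\xi^{*}+\psi^{*}\tC,\qquad \xi^{*}B=\psi^{*}\tD
\end{equation}
for some $\xi\neq0$ and $\psi$. Let $\zeta$ be the largest modulus of a zero, with $\zeta=0$ if there is none. Write $Z(K)=A-BK\tC$ and define
\begin{equation}\label{sigma}
\sigma=\inf\big\|Z(K_{T-1})\cdots Z(K_{0})\big\|^{1/T}
\end{equation}
where the infimum is over all $T\geq1$ and all real $K_{0},\dots,K_{T-1}$ with $\tD K_{k}=I$.

\begin{rem}\label{rem1}
Apart from $z=0$, the zeros are the usual invariant zeros of $(A,B,C,D)$. By (\ref{zero}), $\xi^{*}Z(K)=z\xi^{*}$ whenever $\tD K=I$. Hence there are finitely many zeros, and $\sigma\geq\zeta$. If $m=p$, the zeros are exactly the eigenvalues of $Z(\tD^{-1})$, so $\sigma=\zeta$. A gap can therefore occur only for nonsquare plants.
\end{rem}

\section{Growth Rate of SET-Based ILC}\label{sec3}

\subsection{Lower Bounds}

We first record the limit that poles and zeros place on every law.

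\begin{thm}\label{thm1}
If a learning law has growth rate $\theta$, then $\theta\geq\max\{\rho(A),\zeta\}$. If $\theta=1$, then $\rho(A)<1$ and $\zeta<1$.
\end{thm}

\begin{IEEEproof}
Take $\beta=0$, $u_{0}=0$, $v=0$, $\|\bar{x}\|\leq1$, $\|w\|\leq1/(1+\|C\|)$ and $r(k+d)=d\,Cw(k)$. Then $\te_{l}(k)=-\tC x_{l}(k)-\tD u_{l}(k)$. If $z$ is a zero and $\|\xi\|=1$ in (\ref{zero}), we obtain
\[
\xi^{*}x_{l}(k+1)=z\xi^{*}x_{l}(k)+\xi^{*}w(k)-\psi^{*}\te_{l}(k).
\]
Since $\te_{l}\to0$, the number $\xi^{*}x_{l}(N)$ tends to
\begin{equation}\label{mode}
z^{N}\xi^{*}\bar{x}+\sum_{k=0}^{N-1}z^{N-1-k}\xi^{*}w(k).
\end{equation}
If instead $\xi^{*}A=z\xi^{*}$ with $\|\xi\|=1$, then (\ref{mode}) equals $\xi^{*}x_{0}(N)$. In both cases its modulus is at most $c\theta^{N}$. By linearity, it is at most $2c\theta^{N}$ for complex $\bar{x}$ and $w$ obeying the same bounds.

The choice $\bar{x}=\xi$, $w=0$ gives $|z|\leq\theta$. If $|z|=1$, the choice $\bar{x}=0$, $w(k)=z^{k}\xi/(1+\|C\|)$ gives $N\leq2c(1+\|C\|)\theta^{N}$ for all $N$, which excludes $\theta=1$.
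\end{IEEEproof}

When $m-p$ channels are frozen, $\sigma$ takes the place of $\zeta$, and it constrains each of the two estimates in (\ref{obj}).

\begin{thm}\label{thm2}
Fix $N$, and let $t=N+d-1$.
\begin{enumerate}
\item Let a learning law update at most $p$ channels. Suppose that, for some $\gamma,\beta_{0}>0$, it ensures $\limsup_{l}\|\te_{l}\|\leq\gamma\beta$ for every task and all uncertainties with $0\leq\beta\leq\beta_{0}$. Then $\gamma\geq\|C\|\sigma^{t}$, and some task gives $\lim_{l}\|x_{l}(t)\|\geq\sigma^{t}$ when $\beta=0$.
\item Let a one-gain law satisfy
\begin{equation}\label{sr}
\rho\big(I-\tD\Theta(k)\big)<1,\quad\forall k\in\Z_{N}.
\end{equation}
For every $\beta>0$, there are a task and an uncertainty of level $\beta$ in $A_{l}(t)$ alone such that
\[
\limsup_{l\to\infty}\|\te_{l}(N)\|\geq\beta\|C\|\sigma^{t}.
\]
\end{enumerate}
\end{thm}

\begin{IEEEproof}
In both cases $\te_{l}\to0$ for every task when $\beta=0$. In case 2), this holds because the error iteration is block triangular with diagonal blocks $I-\tD\Theta(k)$.

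Let $u_{0}=0$, $w=0$ and $v=0$, so that $u_{l}(k)\in\cV(k)$. Taking $\bar{x}=0$ and varying $r$ shows that $G_{N}$ maps $\cV(0)\times\cdots\times\cV(N)$ onto $\R^{p(N+1)}$. Thus each $\cV(k)$ has dimension $p$, and this block triangular map is bijective. Its diagonal blocks $\tD:\cV(k)\to\R^{p}$ therefore have inverses $K_{k}$.

Now let $r=0$, and allow an uncertainty in $A_{l}(t)$ only. For $k<t$ we have $u_{l}(k)=-K_{k}[\tC x_{l}(k)+\te_{l}(k)]$, and hence
\begin{equation}\label{zd}
x_{l}(k+1)=Z(K_{k})x_{l}(k)-BK_{k}\te_{l}(k).
\end{equation}
By (\ref{sigma}), there is a unit vector $\bar{x}$ such that $x^{\circ}=Z(K_{t-1})\cdots Z(K_{0})\bar{x}$ has norm at least $\sigma^{t}$. By (\ref{zd}),
\begin{equation}\label{near}
\|x_{l}(t)-x^{\circ}\|\leq c_{N}\max_{k<t}\|\te_{l}(k)\|
\end{equation}
with $c_{N}$ independent of $l$ and $\beta$. For $\beta=0$, this proves the claim about the state.

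Choose real unit vectors $\xi_{1},\xi_{2}$ with $\|C\xi_{1}\|=\|C\|$ and $\xi_{2}^{\tp}x^{\circ}=\|x^{\circ}\|$, and set $A_{l}(t)=A\pm\beta\xi_{1}\xi_{2}^{\tp}$. Neither $u_{l}$ nor $x_{l}(t)$ depends on the sign used in trial $l$. The two possible values of $\te_{l}(N)=e_{l}(t+1)$ thus differ by $2\beta C\xi_{1}\xi_{2}^{\tp}x_{l}(t)$. Choosing the signs one trial after another, we can ensure
\begin{equation}\label{sign}
\|\te_{l}(N)\|\geq\beta\|C\|\,|\xi_{2}^{\tp}x_{l}(t)|,\quad\forall l\in\Z_{+}.
\end{equation}

{\it 1):} From (\ref{near}) and (\ref{sign}), $\gamma\geq\|C\|(\sigma^{t}-c_{N}\gamma\beta)$ for $0<\beta\leq\beta_{0}$. Let $\beta\to0$.

{\it 2):} Under a one-gain law, the signals $u_{l}(k)$, $\te_{l}(k)$ and $x_{l}(k+1)$ with $k<t$ obey a closed set of equations that does not contain $A_{l}(t)$. They are the same as for $\beta=0$. Hence $x_{l}(t)\to x^{\circ}$, and (\ref{sign}) gives the claim.
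\end{IEEEproof}

\subsection{A Sawtooth Gain}

Good zero dynamics control only the limit of the learning process. To match Theorem \ref{thm2}, we must also control the transients and the accumulated effect of the uncertainties. The next lemma does so with a scalar gain that decreases geometrically and is restarted every $P$ samples.

\begin{lem}\label{lem1}
Let $a\geq1$, $0<\lambda<1$ and an integer $T\geq1$ be given. There are a multiple $P$ of $T$ and numbers $\eta,\varrho\in(0,1)$ and $c_{0}$ with the following property. For any $N$, let $H=LU$ have $p\times p$ blocks indexed by $\Z_{N}$, where
\begin{enumerate}
\item $L$ is unit lower triangular, and the $(k,i)$ blocks of $L$ and $L^{-1}$ have norm at most $a\lambda^{k-i}$ for $k\geq i$;
\item $U$ is unit upper triangular, $U(k,i)=0$ unless $\lfloor k/T\rfloor=\lfloor i/T\rfloor$, and $\|U\|,\|U^{-1}\|\leq a$.
\end{enumerate}
Then $\Lambda=\diag(\eta^{k\bmod P}I)_{k\in\Z_{N}}$ satisfies
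\begin{equation}\label{pow}
\|(I-H\Lambda)^{l}\|\leq c_{0}\varrho^{l},\quad
\sum_{l=0}^{\infty}\|H\Lambda(I-H\Lambda)^{l}\|\leq c_{0}.
\end{equation}
\end{lem}

\begin{IEEEproof}
Set
\[
b=\frac{a}{1-\lambda},\quad\kappa=2b^{3},\quad\omega=\frac{1}{16\kappa^{4}},\quad\eta=\omega^{2}.
\]
Choose a multiple $Q$ of $T$ with $3b^{4}\lambda^{Q}\leq1/(8\kappa^{2})$, and let $P=2Q$. Note that $\|H\|\leq\kappa$. We say that sample $k$ lies in {\it segment} $\lfloor k/Q\rfloor$ and in {\it class} $k\bmod P$.

{\it Step 1: An approximate factorization in the order of classes.} Let $M=L^{-1}$. Let $L_{[t]}$ and $M_{[t]}$ retain those blocks of $L$ and $M$ whose row segment exceeds their column segment by $t$. Summing along rows shows that each of these matrices has norm at most $b$. Likewise, $L_{[2]}$, $M_{[2]}$ and $\sum_{t\geq2}L_{[t]}$ have norm at most $b\lambda^{Q}$. From $LM=I$ we get $M_{[0]}=L_{[0]}^{-1}$, $M_{[1]}=-M_{[0]}L_{[1]}M_{[0]}$ and
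\[
L_{[0]}M_{[2]}+L_{[1]}M_{[1]}+L_{[2]}M_{[0]}=0.
\]
Consequently,
\begin{equation}\label{small}
L_{[1]}M_{[0]}L_{[1]}=L_{[0]}M_{[2]}L_{[0]}+L_{[2]}
\end{equation}
has norm at most $2b^{3}\lambda^{Q}$.

Let $E$ and $O$ be the projections onto the even and odd segments, and define
\[
\cL=L_{[0]}+L_{[1]}E,\qquad\cU=(I+M_{[0]}L_{[1]}O)U.
\]
The matrix $L_{[1]}$ changes the parity of a segment, and $M_{[0]}$ preserves it. Multiplying out gives $H=\cL\cU+R$, where
\[
R=\Big(\sum_{t\geq2}L_{[t]}-L_{[1]}M_{[0]}L_{[1]}O\Big)U.
\]
By (\ref{small}), $\|R\|\leq3b^{4}\lambda^{Q}\leq1/(8\kappa^{2})$. The same parity property gives
\[
\begin{aligned}
\cL^{-1}&=M_{[0]}(I-L_{[1]}EM_{[0]})\\
\cU^{-1}&=U^{-1}(I-M_{[0]}L_{[1]}O).
\end{aligned}
\]
Thus $\cL$, $\cU$ and their inverses have norm at most $\kappa$.

Now group the samples by class. The even segments make up the classes below $Q$, and inside a segment the class increases with time. Also, $U$ acts within segments because $T$ divides $Q$. Hence, with respect to the classes, $\cL$ is unit lower triangular and $\cU$ is unit upper triangular.

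{\it Step 2: A resolvent estimate.} Let $s\in\mathbb{C}$, put $s_{j}=s/\eta^{j}$, and suppose that $|1-s_{j}|\geq1/2$ for $0\leq j<P$. Let $\Pi_{j}$ be the projection onto class $j$. If $(H\Lambda-sI)g=f$, then $h=\Lambda g$ satisfies
\begin{equation}\label{res}
Hh-\sum_{i=0}^{P-1}s_{i}\Pi_{i}h=f.
\end{equation}
Let $j$ be the largest index with $|s_{j}|\leq1/\omega$, and put $\Pi=\Pi_{0}+\cdots+\Pi_{j}$. If there is no such index, put $\Pi=0$. On the remaining classes $|s_{i}|>1/\omega$, so
\begin{equation}\label{slow}
\|(I-\Pi)h\|\leq\omega(\kappa\|h\|+\|f\|).
\end{equation}
If $j$ exists, unit triangularity yields
\[
\Pi\cL\cU\Pi-s_{j}\Pi_{j}=(\Pi\cL\Pi)(\Pi-s_{j}\Pi_{j})(\Pi\cU\Pi).
\]
On the range of $\Pi$, the three factors have inverses of norm at most $\kappa$, $2$ and $\kappa$. Moreover, $|s_{i}|\leq\omega$ for $i<j$. Applying $\Pi$ to (\ref{res}) and using (\ref{slow}), we find
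\[
\begin{aligned}
\|\Pi h\|&\leq2\kappa^{2}\big[\|f\|+(\omega+\|R\|)\|h\|+\kappa\|(I-\Pi)h\|\big]\\
&\leq4\kappa^{2}\|f\|+\tfrac12\|h\|.
\end{aligned}
\]
The last expression also bounds the right side of (\ref{slow}). Since $\|h\|$ is the larger of $\|\Pi h\|$ and $\|(I-\Pi)h\|$, we obtain $\|h\|\leq8\kappa^{2}\|f\|$. Thus $H\Lambda-sI$ is invertible, and $sg=Hh-f$ gives
\begin{equation}\label{resb}
\|s(sI-H\Lambda)^{-1}\|\leq9\kappa^{3}.
\end{equation}

{\it Step 3: Contour integration.} By Step 2, the spectrum of $H\Lambda$ lies in the $P$ discs $|s-\eta^{j}|<\eta^{j}/2$. Their closures are disjoint, so (\ref{resb}) holds on their boundaries. On the $j$th boundary, $|s|\geq\eta^{j}/2$ and $|1-s|\leq1-\eta^{j}/2$. Cauchy's formula gives
\[
\begin{aligned}
\|(I-H\Lambda)^{l}\|&\leq9\kappa^{3}\sum_{j=0}^{P-1}\Big(1-\frac{\eta^{j}}{2}\Big)^{l}\\
\|H\Lambda(I-H\Lambda)^{l}\|&\leq9\kappa^{3}\sum_{j=0}^{P-1}\frac{\eta^{j}}{2}\Big(1-\frac{\eta^{j}}{2}\Big)^{l}.
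\end{aligned}
\]
Hence (\ref{pow}) holds with $c_{0}=9\kappa^{3}P$ and $\varrho=1-\eta^{P-1}/2$.
\end{IEEEproof}

\subsection{Robust Convergence at the Optimal Rate}

To connect Lemma \ref{lem1} with the plant, call a real matrix $\mathcal{K}$, with $m\times p$ blocks indexed by $\Z_{+}$, a {\it $\theta$-compensator} if the following hold for some $T\geq1$.
\begin{enumerate}
\item[(C1)] $\mathcal{K}(k,i)=0$ unless $i\in\{k,k'\}$, and $\mathcal{K}(k+T,i+T)=\mathcal{K}(k,i)$.
\item[(C2)] $G\mathcal{K}=LU$, where $U=\diag(\bar{U},\bar{U},\dots)$ for a unit upper triangular $\bar{U}$ of order $Tp$, and $L$ is unit lower triangular. For some $0<\mu<\theta$, the $(k,i)$ blocks of $L$ and $L^{-1}$ are $O(\mu^{k-i})$.
\end{enumerate}

\begin{lem}\label{lem2}
Let $\theta\geq1$ and $\theta>\rho(A)$, and let $\mathcal{K}$ be a $\theta$-compensator. There are $P$ and $\eta$, independent of $N$, such that the law (\ref{law}) with the $P$-periodic gains
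\begin{equation}\label{gains}
\Theta(k)=\eta^{k\bmod P}\mathcal{K}(k,k),\quad
\Psi(k)=\eta^{k'\bmod P}\mathcal{K}(k,k')
\end{equation}
has growth rate $\theta$. (For $d=1$, the unused $\Psi(0)$ is set equal to $\Psi(P)$.) Moreover, for every task and $\beta\leq\beta_{0}$,
\begin{equation}\label{rate}
\|\te_{l}\|\leq c\theta^{N}(\varrho^{l}+\beta),\quad\forall l\in\Z_{+}
\end{equation}
where $c$, $\beta_{0}>0$ and $\varrho<1$ are independent of $N$.
\end{lem}

\begin{IEEEproof}
We use the norm $\|f\|_{\theta}=\max_{k}\theta^{-k}\|f(k)\|$. The constants $c_{1},c_{2},\dots$ are independent of $N$, $l$, the task and the uncertainties.

Since $G$ and $L$ are lower triangular, $H=G_{N}\mathcal{K}_{N}$ equals $L_{N}U_{N}$. The inverse of a section of a triangular matrix is the section of its inverse. After the substitution $f(k)\mapsto\theta^{-k}f(k)$, the factors therefore satisfy Lemma \ref{lem1} with $\lambda=\mu/\theta$ and $a$ independent of $N$. This substitution commutes with $\Lambda$. Hence (\ref{pow}) holds in the norm $\|\cdot\|_{\theta}$, and $\|\mathcal{K}_{N}H^{-1}\|_{\theta}\leq c_{1}$. With (\ref{gains}), the law is $u_{l+1}=u_{l}+\mathcal{K}_{N}\Lambda\te_{l}$.

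Because $\rho(A)<\theta$, every solution of $x(k+1)=Ax(k)+h(k)$ obeys
\begin{equation}\label{iss}
\|x\|_{\theta}\leq c_{2}(\|x(0)\|+\|h\|_{\theta}).
\end{equation}
Let $\beta\leq\min\{1,1/(2c_{2})\}$. Taking $h=(A_{l}-A)x_{l}+B_{l}u_{l}+w_{l}$ gives
\begin{equation}\label{xb}
\|x_{l}\|_{\theta}\leq c_{3}(1+\|u_{l}\|_{\theta}).
\end{equation}
Let $f_{l}$ be the value that $\te_{l}$ would take if the same input $u_{l}$ were applied without uncertainties, and put $\tau_{l}=\te_{l}-f_{l}$. Apply (\ref{iss}) to the difference of the two state trajectories, and use (\ref{xb}) and the output equation. This yields
\[
\|f_{0}\|_{\theta}\leq c_{4},\qquad\|\tau_{l}\|_{\theta}\leq c_{4}\beta(1+\|u_{l}\|_{\theta}).
\]
Since $f_{l+1}-f_{l}=-G_{N}(u_{l+1}-u_{l})=-H\Lambda\te_{l}$, we have
\[
\begin{aligned}
f_{l+1}&=(I-H\Lambda)f_{l}-H\Lambda\tau_{l}\\
u_{l}&=u_{0}+\mathcal{K}_{N}H^{-1}(f_{0}-f_{l}).
\end{aligned}
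\]
The second identity gives $\|\tau_{l}\|_{\theta}\leq c_{5}\beta(1+\|f_{l}\|_{\theta})$. The first, with (\ref{pow}), then gives
\begin{equation}\label{sg}
\|f_{l}\|_{\theta}\leq c_{6}\varrho^{l}+c_{6}\beta\Big(1+\max_{i<l}\|f_{i}\|_{\theta}\Big)
\end{equation}
where the maximum is zero for $l=0$.

If also $c_{6}\beta\leq1/2$, induction shows that $\|f_{l}\|_{\theta}\leq2c_{6}+1$. Hence $\|u_{l}\|_{\theta}+\|x_{l}\|_{\theta}\leq c_{7}$, and (\ref{sg}) gives $\|\te_{l}\|_{\theta}\leq c_{7}(\varrho^{l}+\beta)$. Finally, $\|f\|\leq\theta^{N+1}\|f\|_{\theta}$ for each of these signals, which proves (\ref{obj}) and (\ref{rate}).
\end{IEEEproof}

We can now show that the base $\sigma$ in Theorem \ref{thm2} is the right one.

\begin{thm}\label{thm3}
Let $\theta\geq1$ and $\theta>\max\{\rho(A),\sigma\}$. There is a periodic gain $\Theta(k)$, independent of $N$ and satisfying (\ref{sr}), whose one-gain law has growth rate $\theta$ and obeys (\ref{rate}).
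\end{thm}

\begin{IEEEproof}
Choose right inverses $K_{0},\dots,K_{T-1}$ of $\tD$ such that $\|Z(K_{T-1})\cdots Z(K_{0})\|<\theta^{T}$. Extend them periodically, and let $\mathcal{K}=\diag(K_{k})$. Then $L=G\mathcal{K}$ is unit lower triangular, and for $k>i$,
\[
\begin{aligned}
L(k,i)&=\tC A^{k-i-1}BK_{i}\\
L^{-1}(k,i)&=-\tC Z(K_{k-1})\cdots Z(K_{i+1})BK_{i}.
\end{aligned}
\]
Both are $O(\mu^{k-i})$ for some $\mu<\theta$. Thus $\mathcal{K}$ is a $\theta$-compensator with $U=I$, and Lemma \ref{lem2} applies. Condition (\ref{sr}) holds because $\tD\Theta(k)=\eta^{k\bmod P}I$.
\end{IEEEproof}

\begin{rem}\label{rem2}
The gain in Theorem \ref{thm3} has two separate parts. The matrix $K_{k}$ selects the updated channels, and with them the input that is eventually learnt. The scalar $\eta^{k\bmod P}$ does not change that input, and it removes the need for any phase condition on the plant. The cost is speed: the proved $\varrho$ is independent of $N$, but $1-\varrho$ is exponentially small in $P$. The amplification $c_{0}$ in (\ref{pow}) is only linear in $P$.
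\end{rem}

\section{Extensions to ILC with Two Gains}\label{sec4}

\subsection{A Second Gain of Rank One}

We now use the gain $\Psi$ to replace $\sigma$ by $\zeta$. The inverse of a bidiagonal matrix can form a running sum. A rank-one second gain can therefore give the zero dynamics one scalar memory, running forward in time if $d=1$ and backward if $d=0$. That memory removes one state direction in every $2n$ samples.

\begin{lem}\label{lem3}
If $\theta>\max\{\rho(A),\zeta\}$, there is a $\theta$-compensator whose blocks $\mathcal{K}(k,k')$ all have rank at most one.
\end{lem}

\begin{IEEEproof}
Fix $J$ with $\tD J=I$, and set
\[
W=I-J\tD,\quad\hA=Z(J),\quad\hB=BW,\quad Y=\hA^{n}
\]
and $T=2n^{2}$. Let $\cR$ be the reachable subspace of $(\hA,\hB)$, and let $\cN$ be the unobservable subspace of $(\hA,\tC)$.

On $\cN$ we have $\hA=A$. An eigenvalue $z$ of $\hA$ on $\R^{n}/\cR$ has a left eigenvector $\xi$ with $\xi^{*}BW=0$, so (\ref{zero}) holds with $\psi^{*}=\xi^{*}BJ$. Hence $\hA$ has spectral radius below $\theta$ both on $\cR\cap\cN$ and on $\R^{n}/\cR$.

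{\it Step 1: Target dynamics.} We claim that there are $\xi_{j}\in\cR$ and row vectors $\phi_{j}$ vanishing on $\cN$, $1\leq j\leq n$, such that $1+\phi_{j}\xi_{j}\neq0$ and the matrices $Z_{j}=Y(I+\xi_{j}\phi_{j})Y$ satisfy
\begin{equation}\label{mono}
\rho(Z_{n}\cdots Z_{1})<\theta^{T}.
\end{equation}
Indeed, each $Z_{j}$ preserves $\cR\cap\cN$ and $\cR$, and it acts as $\hA^{2n}$ on $\cR\cap\cN$ and on $\R^{n}/\cR$. On the middle quotient $\cR/(\cR\cap\cN)$, the matrix $\xi_{j}\phi_{j}$ can induce any map of rank at most one.

Choose these maps in turn. If $YZ_{j-1}\cdots Z_{1}$ is nonzero on the middle quotient, let $I+\xi_{j}\phi_{j}$ annihilate a nonzero vector of its range there. Otherwise take $\xi_{j}=0$. The rank drops at each step until it is zero, so $Z_{n}\cdots Z_{1}$ vanishes on that quotient, and (\ref{mono}) holds. A slight rescaling of the $\xi_{j}$ preserves (\ref{mono}) and makes every $1+\phi_{j}\xi_{j}$ nonzero.

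{\it Step 2: Realization by a running sum.} Divide $\Z_{+}$ into consecutive windows of length $2n$, so that one period contains $n$ windows. Let $g_{k}\in\R^{m}$ and $h_{k}\in\R^{p}$ be $T$-periodic parameters. Put $F(k,i)=g_{k}h_{i}^{\tp}$ when $i$ and $k$ lie in the same window and either $d=1$, $i\leq k$, or $d=0$, $i\geq k$. All other blocks of $F$ are zero. With $J$ and $W$ acting sample by sample, $G(J+WF)$ is the map from $\nu$ to $\widetilde{y}$ defined, for $x(0)=0$, by
\[
\begin{aligned}
x(k+1)&=Ax(k)+BJ\nu(k)+\hB(F\nu)(k)\\
\widetilde{y}(k)&=\tC x(k)+\nu(k).
\end{aligned}
\]
Stack the signals over the $j$th window of a period, and write $x$ and $x^{+}$ for the states at its two ends. The equations become
\[
x^{+}=A^{2n}x+\mathbf{B}_{j}\nu,\qquad\widetilde{y}=\mathbf{C}x+\mathbf{D}_{j}\nu.
\]
If the square matrix $\mathbf{D}_{j}$ is invertible, the inverse system has state matrix $\mathbf{Z}_{j}=A^{2n}-\mathbf{B}_{j}\mathbf{D}_{j}^{-1}\mathbf{C}$. This is the map $x\mapsto x^{+}$ under the constraint $\widetilde{y}=0$, which is equivalent to
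\begin{equation}\label{zero2}
\nu(k)=-\tC x(k),\quad x(k+1)=\hA x(k)+\hB(F\nu)(k).
\end{equation}

We choose the parameters so that $\mathbf{Z}_{j}=Z_{j}$. Number the samples of the window from $0$ to $2n-1$, and drop the index $j$ from $\xi_{j}$ and $\phi_{j}$. The choices below are possible because the columns of $\hA^{i}\hB$, $i<n$, span $\cR$, and the rows of $\tC\hA^{i}$, $i<n$, span the row vectors vanishing on $\cN$.

For $d=1$, take $g_{i}=0$ and $h_{n+i}=0$ for $0\leq i<n$, and require
\[
-\sum_{i<n}h_{i}^{\tp}\tC\hA^{i}=\phi Y,\qquad
\sum_{i<n}\hA^{n-1-i}\hB g_{n+i}=Y\xi.
\]
Under (\ref{zero2}), $(F\nu)(k)=g_{k}\phi Yx$, and so $x^{+}=Y^{2}x+Y\xi\phi Yx=Z_{j}x$.

For $d=0$, take $h_{i}=0$ and $g_{n+i}=0$ for $0\leq i<n$, and require
\[
-\sum_{i<n}h_{n+i}^{\tp}\tC\hA^{i}=\phi,\quad
\sum_{i<n}\hA^{n-1-i}\hB g_{i}=\frac{\xi}{1+\phi\xi}.
\]
Under (\ref{zero2}), $(F\nu)(k)=g_{k}\phi x(n)$, and so
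\[
x(n)=Yx+\frac{\xi\phi x(n)}{1+\phi\xi}.
\]
Applying $\phi$ gives $\phi x(n)=(1+\phi\xi)\phi Yx$. Thus $x(n)=(I+\xi\phi)Yx$ and $x^{+}=Yx(n)=Z_{j}x$.

In either case, $x=0$ and $\widetilde{y}=0$ force $F\nu=0$ and then $\nu=0$. Hence $\mathbf{D}_{j}$ is invertible and $\mathbf{Z}_{j}=Z_{j}$. Let $\Omega$ be the set of parameters $(g_{k},h_{k})_{k<T}$ for which all $\mathbf{D}_{j}$ are invertible and $\rho(\mathbf{Z}_{n}\cdots\mathbf{Z}_{1})<\theta^{T}$. We have shown that $\Omega$ is nonempty, and it is open by continuity.

{\it Step 3: Reduction to two gains.} Suppose that all $h_{k}\neq0$. Define the unit triangular matrix $X$ by
\[
(Xf)(k)=f(k)-\frac{h_{k}h_{k'}^{\tp}}{\|h_{k}\|^{2}}f(k')
\]
where the second term is omitted if $k'$ lies outside the window of $k$. With the same convention, $h_{k}^{\tp}(Xf)(k)=h_{k}^{\tp}f(k)-h_{k'}^{\tp}f(k')$. The sums defining $FX$ therefore telescope, and $FX=\diag(g_{k}h_{k}^{\tp})$. It follows that $\mathcal{K}^{\circ}=(J+WF)X$ satisfies (C1), with
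\[
\mathcal{K}^{\circ}(k,k)=J+Wg_{k}h_{k}^{\tp},\quad
\mathcal{K}^{\circ}(k,k')=-\frac{Jh_{k}h_{k'}^{\tp}}{\|h_{k}\|^{2}}
\]
inside each window and zero blocks between different windows.

{\it Step 4: Factorization.} The matrix $G\mathcal{K}^{\circ}$ is block lower triangular with respect to the periods, with one repeated diagonal block $\bar{H}$ of order $Tp$. The leading principal minors of $\bar{H}$ of orders $p,2p,\dots,Tp$ are rational functions of the parameters. When all $g_{k}=0$, $\bar{H}$ is a unit lower triangular matrix times a unit triangular matrix, so these minors equal one. A nonzero polynomial cannot vanish on a nonempty open set. We can therefore fix a point of $\Omega$ at which all $h_{k}$ and all these minors are nonzero.

Block Gaussian elimination now gives $\bar{H}=\bar{L}\bar{U}\bar{\Delta}$. Here $\bar{L}$ is unit lower triangular, $\bar{U}$ is unit upper triangular, and $\bar{\Delta}$ is invertible and block diagonal with $p\times p$ blocks. Let $U$ and $\Delta$ repeat $\bar{U}$ and $\bar{\Delta}$ along the diagonal, and define
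\[
\mathcal{K}=\mathcal{K}^{\circ}\Delta^{-1},\qquad L=G\mathcal{K}U^{-1}.
\]
Then $\mathcal{K}$ satisfies (C1), and its blocks $\mathcal{K}(k,k')$ have rank at most one. The matrix $L$ is unit lower triangular, since its diagonal block over each period is $\bar{L}$.

The blocks of $L$ obey the estimate in (C2) because $\rho(A)<\theta$. For the inverse, write
\[
L^{-1}=U\Delta X^{-1}[G(J+WF)]^{-1}.
\]
The factor $U\Delta X^{-1}$ is periodic and acts within periods. The last factor is realized by the inverse system of Step 2, whose transition matrix over one period has spectral radius below $\theta^{T}$. Hence the blocks of $L^{-1}$ obey the estimate in (C2) as well.
\end{IEEEproof}

Combining this construction with the sawtooth gain gives the main result.

\begin{thm}\label{thm4}
Let $\theta\geq1$ and $\theta>\max\{\rho(A),\zeta\}$. There are periodic gains $\Xi(k)$ and $\Gamma(k)$, independent of $N$, for which the law (\ref{law}) has growth rate $\theta$ and obeys (\ref{rate}). The second gain $\Psi(k)$ has rank at most one, and the law updates at most $p+1$ channels.
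\end{thm}

\begin{IEEEproof}
Apply Lemma \ref{lem2} to the compensator of Lemma \ref{lem3}. The update at time $k$ lies in the sum of the ranges of $\Theta(k)$ and $\Psi(k)$, whose dimension is at most $p+1$.
\end{IEEEproof}

\begin{cor}\label{cor1}
Under (A1) and (A2), the following hold.
\begin{enumerate}
\item The infimum of the growth rates is $\max\{1,\rho(A),\sigma\}$, both for laws updating at most $p$ channels and for periodic one-gain laws.
\item The infimum is $\max\{1,\rho(A),\zeta\}$, both for arbitrary learning laws and for periodic laws (\ref{law}) updating at most $p+1$ channels.
\item Some learning law has growth rate one if and only if $\rho(A)<1$ and $\zeta<1$. In that case, so does a periodic law (\ref{law}) updating at most $p+1$ channels.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
Part 1) follows from Theorems \ref{thm1}--\ref{thm3}. Parts 2) and 3) follow from Theorems \ref{thm1} and \ref{thm4}.
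\end{IEEEproof}

\begin{rem}\label{rem3}
In terms of growth rate, nonlinear updates, trial-dependent gains and longer error filters cannot improve on (\ref{law}). Note also that \cite[Theorem 4]{mz} assumes repetitive $B$ and $C$ and $D_{l}\equiv0$. For $d=1$, Theorems \ref{thm3} and \ref{thm4} admit small nonrepetitive uncertainties in all three, with a margin independent of $N$. On the other hand, \cite{mz} allows time-varying nominal matrices, and for fixed $N$ it does not require the uncertainty in $A$ to be small.
\end{rem}

\subsection{Discussions on the Period}

The nominal plant is time-invariant, so one might expect constant gains, or gains of short period, to suffice. This fails even for $m=p=1$.

For $n\geq2$ and $0<\lambda<1$, let $A$ be the $n\times n$ lower shift matrix, $B$ the first unit vector and $D=0$. Let $C$ list the coefficients of $(1-\lambda s)^{n-1}$ in increasing powers of $s$. Then $d=1$ and
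\begin{equation}\label{fir}
G=(I-\lambda S)^{n-1}
\end{equation}
where $S$ is the unit delay. Here $\rho(A)=0$ and $\sigma=\zeta=\lambda$, so one periodic gain achieves growth rate one by Theorem \ref{thm3}. The next theorem extends the phase argument for constant gains \cite{lo,ng} to periodic ones.

\begin{thm}\label{thm5}
For the plant (\ref{fir}), let $\Xi(k)$ and $\Gamma(k)$ be $P$-periodic and independent of $N$. If the law (\ref{law}) has growth rate $\theta$, then
\begin{equation}\label{per}
(n-1)\arcsin\big((\lambda/\theta)^{P}\big)\leq\frac{(P+1)\pi}{2}.
\end{equation}
\end{thm}

\begin{IEEEproof}
Let $\mathcal{K}$ be the lower bidiagonal matrix of the gains, and put $H=G\mathcal{K}$. Take $\beta=0$, and let $r$ be the only nonzero part of the task. Then $\te_{l}=(I-H_{N})^{l}\te_{0}$, where $\te_{0}$ is any sequence of norm at most one. Apply (\ref{obj}) with $N=\max\{k,2\}$. The entries in row $k$ of $(I-H)^{l}$ are then $O(\theta^{k})$ uniformly in $l$, and they tend to zero as $l\to\infty$.

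In blocks of size $P$, the matrix $H$ is lower triangular Toeplitz. Let $\mathbf{H}(s)$ be its $P\times P$ polynomial symbol. The coefficient of $s^{t}$ in $(I-\mathbf{H}(s))^{l}$ is block $(t,0)$ of $(I-H)^{l}$. By dominated convergence, $(I-\mathbf{H}(s))^{l}\to0$ for $|s|<\theta^{-P}$. On this disc, all eigenvalues of $\mathbf{H}(s)$ thus have positive real part. The sum $\vartheta(s)$ of their principal arguments is continuous, satisfies $|\vartheta(s)|<P\pi/2$, and vanishes at $s=0$ because $\mathbf{H}(0)$ is real.

The symbol of $I-\lambda S$ has determinant $1-\lambda^{P}s$. In the symbol of $\mathcal{K}$, only one entry depends on $s$, and it does so affinely. Therefore
\[
\det\mathbf{H}(s)=a_{0}(1+a_{1}s)(1-\lambda^{P}s)^{n-1}
\]
with $a_{0}>0$. The determinant has no zero on the disc, so $|a_{1}s|<1$ there. Two continuous arguments of the determinant that agree at $s=0$ agree throughout the disc. Hence
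\[
\vartheta(s)=\arg(1+a_{1}s)+(n-1)\arg(1-\lambda^{P}s).
\]
The first term has modulus below $\pi/2$. The supremum of $|\arg(1-\lambda^{P}s)|$ on the disc is $\arcsin((\lambda/\theta)^{P})$, which proves (\ref{per}).
\end{IEEEproof}

For fixed $P$ and $\lambda$, (\ref{per}) forces $\theta\to\infty$ as $n\to\infty$. For $\lambda=2^{-1/n}$, growth rate one requires $P\geq(n-4)/3$, since $\arcsin(\lambda^{P})\geq\pi/6$ whenever $P\leq n$.

\section{Illustrative Examples}\label{sec5}

{\it Example 1:} Let $\alpha>1$, and consider the nominal plant
\[
A=\begin{bmatrix}0&\alpha\\0&0\end{bmatrix},\quad
B=\begin{bmatrix}0&1\\\alpha&0\end{bmatrix},\quad
C=D=\begin{bmatrix}1&0\end{bmatrix}.
\]
With superscripts denoting components, its response from rest is
\[
y(k)=u^{(1)}(k)+u^{(2)}(k-1)+\alpha^{2}u^{(1)}(k-2).
\]
Here $d=0$ and $\rho(A)=0$. The equations (\ref{zero}) force $\xi=0$, so there are no zeros. Every right inverse of $D$ has the form $K=[1~~f]^{\tp}$, and
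\[
Z(K)=\begin{bmatrix}-f&\alpha\\-\alpha&0\end{bmatrix},\qquad\det Z(K)=\alpha^{2}.
\]
A product of $T$ such matrices has norm at least $\alpha^{T}$, with equality when $f=0$ throughout. Thus $\sigma=\alpha$. By Corollary \ref{cor1}, the infimal growth rate is $\alpha$ with one updated channel, whereas two gains achieve growth rate one.

Take $\alpha=2$, together with the values $N=100$ and $\beta=0.0002$ used in the simulations of \cite{mz}. By Theorem \ref{thm2}, every one-gain law satisfying (\ref{sr}) has a worst-case steady error of at least $0.0002\cdot2^{99}>10^{26}$. This includes $\Xi=[1~~0]^{\tp}$, for which $I-D\Xi=0$.

For a version with $d=1$, append the state $x^{(3)}(k+1)=x^{(1)}(k)+u^{(1)}(k)$ and take $y=x^{(3)}$. This borders $Z(K)$ with a zero row and column, so $\sigma=\alpha$ again, while $\zeta=0$. The constant gains
\[
\Gamma=\begin{bmatrix}1\\0\end{bmatrix},\qquad\Xi=\begin{bmatrix}0\\-\alpha^{2}\end{bmatrix}
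\]
change the nominal output $y(k+1)$ by exactly $\te_{l}(k)$. They remove the nominal error in one trial for every $N$.

The constancy of $\det Z(K)$ is destroyed by small changes of the plant, but only large gains can exploit this. Return to $d=0$, and fix $\beta_{D}>0$ and $1<\alpha'<\alpha$. Suppose that the gains satisfy the robust norm condition of \cite{mz}, namely $|1-(D+\delta)\Xi(k)|<1$ for all $\|\delta\|\leq\beta_{D}$. Then $(D+\delta)\Xi(k)$ never vanishes, so $|D\Xi(k)|>\beta_{D}\|\Xi(k)\|$. The matrices $K_{k}=\Xi(k)/(D\Xi(k))$ in the proof of Theorem \ref{thm2} thus have norm below $1/\beta_{D}$. By compactness, $|\det Z(K_{k})|\geq(\alpha')^{2}$ for all such gains and all nominal plants close enough to the one above. That proof then gives a steady error of at least $\beta\|C\|(\alpha')^{N-1}$ on an open set of plants.

{\it Example 2:} Take $n=7$ and $\lambda=0.9$ in (\ref{fir}). This plant is stable and minimum phase. For constant gains, (\ref{per}) reads $\arcsin(0.9/\theta)\leq\pi/6$. No constant pair $(\Xi,\Gamma)$ therefore has a growth rate below $1.8$. By Theorem \ref{thm3}, the gains $\Xi\equiv0$ and $\Gamma(k)=\eta^{k\bmod P}$, with $\eta$ and $P$ from Lemma \ref{lem1}, have growth rate one.

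\section{Conclusions}\label{sec6}

For time-invariant nominal plants satisfying (A2), we have determined the best exponential dependence on the trial length in the boundedness and robust tracking estimates of SET-based ILC. Updating $p$ channels suffices on each fixed interval, but it can cost a factor exponential in the length of that interval. With one more channel, driven by a second gain of rank one, a periodic law approaches the limit that poles and zeros impose on every learning law. The period must depend on the plant. We have not determined the fastest learning speed compatible with these growth rates, nor whether two gains remain optimal for general time-varying nominal plants.

\begin{thebibliography}{99}

\bibitem{bta}
D. A. Bristow, M. Tharayil, and A. G. Alleyne, ``A survey of iterative learning control,'' {\it IEEE Control Syst. Mag.}, vol. 26, no. 3, pp. 96--114, 2006.

\bibitem{mz}
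D. Meng and J. Zhang, ``System equivalence transformation: Robust convergence of iterative learning control with nonrepetitive uncertainties,'' arXiv:1910.10305, 2019.

\bibitem{mm}
D. Meng and K. L. Moore, ``Robust iterative learning control for nonrepetitive uncertain systems,'' {\it IEEE Trans. Autom. Control}, vol. 62, no. 2, pp. 907--913, 2017.

\bibitem{ab}
B. Alt{\i}n and K. Barton, ``Exponential stability of nonlinear differential repetitive processes with applications to iterative learning control,'' arXiv:1701.05665, 2017.

\bibitem{mw}
D. Meng and Y. Wu, ``From control to mathematics--Part I: Controllability-based design for iterative methods in solving linear equations,'' arXiv:2101.04345, 2021.

\bibitem{lo}
R. W. Longman, ``Iterative learning control and repetitive control for engineering practice,'' {\it Int. J. Control}, vol. 73, no. 10, pp. 930--954, 2000.

\bibitem{ng}
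M. Norrl\"of and S. Gunnarsson, ``Time and frequency domain convergence properties in iterative learning control,'' {\it Int. J. Control}, vol. 75, no. 14, pp. 1114--1126, 2002.

\bibitem{su}
L. Su, ``Robust monotonic convergent iterative learning control design: An LMI-based method,'' arXiv:2009.13574, 2020.

\bibitem{mcb}
K. L. Moore, Y. Chen, and V. Bahl, ``Monotonically convergent iterative learning control for linear discrete-time systems,'' {\it Automatica}, vol. 41, no. 9, pp. 1529--1537, 2005.

\bibitem{ss}
A. Saberi and P. Sannuti, ``Squaring down by static and dynamic compensators,'' {\it IEEE Trans. Autom. Control}, vol. 33, no. 4, pp. 358--365, 1988.

\bibitem{zlo}
J. van Zundert, F. Luijten, and T. Oomen, ``Exact and causal inversion of nonminimum-phase systems: A squaring-down approach,'' {\it IEEE/ASME Trans. Mechatronics}, vol. 24, no. 6, 2019.

\bibitem{ff}
M. E. Fisher and A. T. Fuller, ``On the stabilization of matrices and the convergence of linear iterative processes,'' {\it Proc. Cambridge Philos. Soc.}, vol. 54, pp. 417--425, 1958.

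\bibitem{aw}
D. Aeyels and J. L. Willems, ``Pole assignment for linear time-invariant systems by periodic memoryless output feedback,'' {\it Automatica}, vol. 28, no. 6, pp. 1159--1168, 1992.

\bibitem{arw}
Z. Artstein and G. Weiss, ``State nullification by memoryless output feedback,'' {\it Math. Control Signals Syst.}, vol. 17, pp. 38--56, 2005.

\bibitem{ka}
P. T. Kabamba, ``Control of linear systems using generalized sampled-data hold functions,'' {\it IEEE Trans. Autom. Control}, vol. 32, no. 9, pp. 772--783, 1987.

\end{thebibliography}

\end{document}
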